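# A Sharp Memory–Query Trade-off in Projection-Free Non-convex Finite-Sum Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-aided Frank–Wolfe methods need fewer oracle calls than first-order ones, but they store a Hessian. We determine how much each bit of that storage is worth. Consider an average of $n$ nonconvex functions on $\mathbb R^d$ whose gradients and Hessians are Lipschitz in mean square, with unit constants and unit initial gap. Suppose that $\epsilon$ is small, $\epsilon^{-4/3}\le n\le\epsilon^{-2}$, and $d$ exceeds a fixed polynomial in $1/\epsilon$. For randomized algorithms that keep $S\ge\tilde\Omega(d/\epsilon^2)$ bits between calls, the optimal number of component gradient-and-Hessian evaluations needed to reach normalized Frank–Wolfe gap $\epsilon$ is
$$\tilde\Theta\Big(2^{-S/d^2}\,\frac{\sqrt n}{\epsilon^{2}}+\frac{n^{3/4}}{\epsilon^{3/2}}\Big).$$
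The constant in the exponent is exact: up to logarithmic factors, every $d^2$ bits halve the cost until the unlimited-memory rate is reached. The upper bound uses a new estimator that stores only the quantized error of a subsampled Hessian. The lower bound forces a single memory state to solve linear systems at many precisions.

## 1 Introduction

This paper concerns the finite-sum problem
$$\min_{x\in\mathcal C}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where the $f_i$ are smooth and possibly nonconvex, and $\mathcal C\subset\mathbb R^d$ is compact and convex with diameter $D$. A point $x\in\mathcal C$ is *$\epsilon$-stationary* if
$$V_{\mathcal C}(x;f):=\max_{v\in\mathcal C}\langle\nabla f(x),x-v\rangle\le\epsilon D.\tag{2}$$
Projection-free methods reach (2) by calling a Linear-optimization Oracle (LO) over $\mathcal C$ on estimates of the gradient.

Shen et al. (2019) showed that $O(n+\sqrt n/\epsilon^2)$ component gradients suffice when the estimator is SPIDER (Fang et al., 2018). They also introduced a curvature-aided estimator, CASPIDERG, which needs $O(n+\max\{n^{3/4}/\epsilon^{3/2},1/\epsilon^2\})$ component gradients and Hessians. The saving depends on a stored copy of the full Hessian at a snapshot point. That matrix is diagonal in their matrix recovery application. In general it is dense, and it is by far the largest object the algorithm holds.

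This raises three questions.

(1) Can a Hessian kept at low precision deliver part of the saving?

(2) Could a more ingenious summary of the curvature deliver all of it with less memory?

(3) What is the best oracle complexity for a given number of bits?

Let $S$ be the number of bits kept between oracle calls, and put $b=S/d^2$. In this introduction the mean-square smoothness constants and the initial gap are one, $\epsilon$ is small, $n\le\epsilon^{-2}$, and $d$ is at least a fixed polynomial in $1/\epsilon$. Our first contribution answers question (1).

**[C1]** We construct a quantized curvature-aided estimator. Given $S\ge\tilde\Omega(d/\epsilon^2)$ bits, it brings the amortized cost of a Frank–Wolfe iteration to $\tilde O(\max\{2^{-b}\sqrt n,\ n^{3/4}\epsilon^{1/2},\ 1\})$ oracle calls. The number of iterations remains $O(1/\epsilon^2)$ (Theorem 3.1).

The estimator uses its memory in one particular way. Our second contribution covers every possible use.

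**[C2]** Every randomized algorithm with $S$ bits needs
$$N=(2+b)^{-O(1)}\min\{2^{-b}\sqrt n\,\epsilon^{-2},\ 4^{-b}n\,\epsilon^{-3/2}\}$$
oracle calls, provided $N\ge n$ and $2^{-b}\sqrt n$ exceeds a fixed power of $2+b$ (Theorem 4.1). This holds for individually smooth components, adaptive sampling, unlimited computation and unlimited LO calls.

Combining these with a lower bound that holds for any amount of memory answers question (3).

**[C3]** For $\epsilon^{-4/3}\le n\le\epsilon^{-2}$ and $S\ge\tilde\Omega(d/\epsilon^2)$, the optimal complexity is $\tilde\Theta(2^{-b}\sqrt n\,\epsilon^{-2}+n^{3/4}\epsilon^{-3/2})$ (Theorem 5.1).

In this range, quadratic memory is not enough. With $O(d^2)$ bits, second-order information improves on SPIDER by at most a constant factor. For example, let $n=\epsilon^{-3/2}$ and let $d$ be polynomial in $1/\epsilon$. Then $(\frac18+o(1))\,d^2\log_2(1/\epsilon)$ bits are necessary and sufficient to attain the CASPIDERG rate up to logarithms.

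## 2 Related Work and Preliminaries

### 2.1 Curvature in Finite-Sum Optimization

Gower et al. (2018) used Hessians to track gradients in convex problems, and proposed diagonal and low-rank approximations to limit the cost. For nonconvex sums, Emmenegger et al. (2022) proved lower bounds for higher-order oracles. Wu et al. (2026) showed that $n^{3/4}\epsilon^{-3/2}$ is the optimal second-order rate in the unconstrained setting. Zhou (2026) determined the rate for Hessian–vector oracles under mean-square smoothness, up to logarithms. None of these bounds charges for memory.

Arjevani and Shamir (2017) showed that Hessians do not accelerate strongly convex finite sums for algorithms limited to certain linear-algebraic operations on the last $n/2$ Hessians. We limit only the number of bits.

### 2.2 Memory-Constrained Optimization

Woodworth and Srebro (2019) asked how memory affects the oracle complexity of nonsmooth convex optimization. Marsden et al. (2022) proved the first superlinear memory lower bound for attaining the optimal query complexity. Menart et al. (2026) showed that $\tilde\Omega(d^2)$ bits are needed, and Yu and Blanchard (2026) studied high-accuracy feasibility problems. Those results concern cutting-plane information. We know of no earlier work that gives matching bounds on the value of stored curvature as a function of memory.

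Several of our tools have precedents.

- The estimator nests variance reduction loops, as in Zhou et al. (2018).
- It compresses relative to side information, following Wyner and Ziv (1976). Alimisis et al. (2021) quantized preconditioners for distributed optimization.
- Our lower bound confronts one message with several decoders holding different side information, the setting of Heegard and Berger (1985).
- The hard function uses hidden directions as in Carmon et al. (2020) and smooth progress indicators as in Arjevani et al. (2023). Spreading a weak signal over all components resembles the dense weak hiding of Peng et al., described by Zhou (2026).
- We pass from gradient norms to (2) on a large ball, as Shen et al. (2019) do.

### Assumptions and Notations

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We take $n\ge2$ and $f_i\in C^2(\mathbb R^d)$, and write $\mathbb E_i$ for the average over $i\in[n]$.

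**(Smoothness)** For all $x,y\in\mathbb R^d$,
$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2,\tag{3}$$
$$\mathbb E_i\|\nabla^2 f_i(x)-\nabla^2 f_i(y)\|^2\le L_2^2\|x-y\|^2.\tag{4}$$
Shen et al. (2019) state first-moment conditions, but their variance calculations use these second moments.

**(Initial point)** A point $x^0\in\mathcal C$ is given with
$$f(x^0)-\min_{\mathcal C}f\le\Delta,\qquad \mathbb E_i\|\nabla f_i(x^0)\|\le G.\tag{5}$$
The bound $G$ affects only the word length. We assume $\epsilon\le LD$ and write
$$T_\epsilon=\frac{L\Delta}{\epsilon^2}\ge1,\qquad \nu=\frac{L}{\sqrt{L_2\epsilon}},\qquad \Lambda=\log_2\big(ndT_\epsilon(2+G/\epsilon)\big),\qquad \bar d=\frac{d(d+1)}2 .$$

**(Algorithms)** An *oracle call* at $(i,x)\in[n]\times\mathcal C$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$ exactly. An *$S$-bit algorithm* has a state in $\{0,1\}^S$, initially zero. It also has free access to $\mathcal C$, the parameters above, a call counter and an unlimited read-only random seed. Each query, and the output in $\mathcal C$, is a measurable function of these. After a call, the new state is any measurable function of these and the answer. Thus only the information carried between calls is charged.

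## 3 A Quantized Curvature Aided Estimator

We use the Normalized Frank–Wolfe Update (NFWU) of Shen et al. (2019). Given a gradient estimate $g^t$, it sets
$$v^t\in\operatorname*{argmin}_{v\in\mathcal C}\langle g^t,v\rangle,\qquad x^{t+1}=x^t+\frac\eta D(v^t-x^t),$$
with ties broken by a fixed rule. It outputs a uniformly chosen point of $x^0,\dots,x^{T-1}$.

The recursive estimator SPIDERG (Nguyen et al., 2017; Fang et al., 2018) with batch size $q$ stays accurate for $q$ iterations and must then be refreshed. For the amortized cost to be $O(q)$, a refresh can use only $O(q^2)$ calls. That many calls can recompute the Hessian of a fixed subsample of size $q^2$. We therefore store only the difference between this subsampled Hessian and the true one.

Below, $H_i=\nabla^2f_i(\tilde x)$ is requested from the oracle whenever it is needed, and $H_{\mathcal J}$ is its average over a multiset $\mathcal J$. Indices are sampled independently and uniformly from $[n]$.

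---

**GE 1** QCASPIDERG($q$), with $K=\lfloor n/q^2\rfloor$, $p=Kq$ and grid width $\delta=L/(p\sqrt d)$

1. **If** $p$ divides $t$:
   - Set $\tilde x=x^t$, $g^t=\tilde g=\nabla f(\tilde x)$ and $r=0$.
   - Sample $\mathcal J$ with $|\mathcal J|=q^2$, and let $E=\nabla^2f(\tilde x)-H_{\mathcal J}$.
   - Form a symmetric $\hat E$ by rounding each upper-triangular entry of $E$, independently and without bias, to an adjacent point of $\delta\mathbb Z$.
   - If $\|\hat E\|_F>5dK\delta$, repeat with a new $\mathcal J$.
2. **Else if** $q$ divides $t$, sample $\mathcal S$ with $|\mathcal S|=q^2$ and set
$$r\leftarrow r+\frac1{q^2}\sum_{i\in\mathcal S}\big[\nabla f_i(x^t)-\nabla f_i(x^{t-q})-H_i(x^t-x^{t-q})\big],$$
$$g^t=\tilde g+r+(H_{\mathcal J}+\hat E)(x^t-\tilde x).$$
3. **Else** sample $\mathcal S$ with $|\mathcal S|=q$ and set
$$g^t=g^{t-1}+\frac1q\sum_{i\in\mathcal S}\big[\nabla f_i(x^t)-\nabla f_i(x^{t-1})\big].$$

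---

**Theorem 3.1.** *Assume (3)–(5), and let $q$ be an integer with $\max\{1,n^{3/4}/\nu\}\le q\le\sqrt n$. With $\eta=c\epsilon/L$ and $T=\lceil CT_\epsilon\rceil$, NFWU with QCASPIDERG($q$) finds an $\epsilon$-stationary point with probability at least $3/4$. It can be implemented with $O(\Lambda(n+qT_\epsilon))$ oracle calls, at most $T$ distinct LO queries, and*
$$d^2\log_2\frac{\sqrt n}{q}+O(d^2+dT_\epsilon\Lambda)\quad\text{bits}.$$
*With SPIDERG instead, $O(n+\sqrt nT_\epsilon)$ calls and $O(dT_\epsilon\Lambda)$ bits suffice.*

*Proof of Theorem 3.1.* **The stored matrix.** Condition (3) gives $\mathbb E_iH_i^2\preceq L^2I$. Hence
$$\mathbb E\|E\|_F^2\le dL^2/q^2=(dK\delta)^2.$$
Suppose the entries of $E$ are computed to within $\delta/d$ before rounding. Then $\mathbb E\|\hat E\|_F^2\le(3dK\delta)^2$, so each attempt is accepted with probability at least $1/2$.

A symmetric matrix with independent centered upper-triangular entries bounded by $\delta$ has expected norm $O(\delta\sqrt d)$ (Vershynin, 2018, Section 4.4). Conditioning on acceptance at most doubles this expectation, so
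$$\mathbb E\|\hat E-E\|\le CL/p.\tag{6}$$

The upper triangle of $\hat E/\delta$ is a point of $\mathbb Z^{\bar d}$ of norm at most $5dK$. Comparing volumes shows that there are at most $(CK)^{\bar d}$ such points. Storing it therefore takes
$$\bar d\log_2(CK)\le d^2\log_2(\sqrt n/q)+O(d^2+d\Lambda)\quad\text{bits}.$$

We build $\hat E$ in $\lceil\Lambda\rceil$ passes of at most $2n$ calls each. A pass accumulates $\lceil\bar d/\Lambda\rceil$ entries in words of $O(\Lambda)$ bits and then rounds them. An attempt is abandoned as soon as the norm limit is exceeded. The workspace is $O(d^2+\Lambda)$ bits.

**Accuracy.** Consecutive iterates are at most $\eta$ apart. The error $g^t-\nabla f(x^t)$ is a sum of three parts.

- The sampling errors of step 3 since the last refresh are at most $q$ martingale differences. Each has second moment at most $L^2\eta^2/q$, so their sum has second moment at most $L^2\eta^2$.
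- By (4) and Taylor's formula, each bracket in step 2 has root mean square at most $L_2(p\eta)(q\eta)$. The error in $r$ is a sum of at most $K$ martingale differences. Since $q\ge n^{3/4}/\nu$, its second moment is at most
$$KL_2^2p^2\eta^4\le\frac{n^3L_2^2\eta^4}{q^4}\le\frac{L^4\eta^4}{\epsilon^2}\le L^2\eta^2.$$
- The quantization error is at most $\|\hat E-E\|\,p\eta$ whatever the iterates are. By (6), its mean is at most $CL\eta$.

Thus $\mathbb E\|g^t-\nabla f(x^t)\|\le CL\eta$.

**Finite precision.** Measure vectors in units of $\epsilon$ and Hessian entries in units of $L$. Then every accumulator has magnitude $2^{O(\Lambda)}$ and undergoes $2^{O(\Lambda)}$ additions. Words of $O(\Lambda)$ bits therefore give the accuracy $\delta/d$ used above and add at most $L\eta$ to the error in $g^t$.

We keep the rounded vectors $g^0,\dots,g^t$, using $O(dT\Lambda)$ bits. They determine the iterates exactly, so feasibility is unaffected. Index sets are read from the seed.

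**Convergence and cost.** Smoothness and the choice of $v^t$ give
$$f(x^{t+1})\le f(x^t)-\frac\eta DV_{\mathcal C}(x^t;f)+\eta\|g^t-\nabla f(x^t)\|+\frac{L\eta^2}2 .$$
Summing over $t$, the output $\hat x$ satisfies
$$\mathbb E\,V_{\mathcal C}(\hat x;f)/D\le\Delta/(\eta T)+CL\eta\le\epsilon/10$$
for suitable constants in $\eta$ and $T$.

Since $p\ge n/(2q)$, the expected number of calls is $O(\Lambda n(1+T/p)+qT)=O(\Lambda(n+qT))$. Stop the algorithm if it exceeds ten times this bound. Two applications of Markov's inequality give success probability at least $4/5$.

For SPIDERG, take $q=\lceil\sqrt n\rceil$, compute a full gradient every $q$ iterations, and use step 3 otherwise. No matrix is stored, and only the first of the three errors occurs. □

**Remark 3.1.** If LO outputs have $O(d\Lambda)$-bit descriptions, as vertices of $0/1$ polytopes do, they can be stored in place of the past $g^t$. No LO query then needs to be repeated.

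**Table 1:** Amortized oracle calls per NFWU iteration, for $L=L_2=1$ and $n\le\epsilon^{-2}$.

| Estimator | Calls per iteration | Storage for curvature | From |
|---|---|---|---|
| SPIDERG | $O(\sqrt n)$ | none | Fang et al. (2018); Shen et al. (2019) |
| CASPIDERG | $O(\max\{n^{3/4}\epsilon^{1/2},1\})$ | a real $d\times d$ matrix | Shen et al. (2019) |
| QCASPIDERG | $\tilde O(\max\{2^{-b}\sqrt n,\ n^{3/4}\epsilon^{1/2},1\})$ | $(b+O(1))d^2+O(d\Lambda)$ bits | this paper |

## 4 Lower Bound of Oracle Complexity Under a Memory Constraint

We now bound what any use of $S$ bits can achieve. In both theorems of this section, $\mathcal C$ is a Euclidean ball centered at $x^0=0$. Its radius depends on the parameters and is known to the algorithm.

**Theorem 4.1.** *There is an absolute constant $C_\star$ with the following property. Put $b=S/d^2$, $\vartheta=2^{-b}\sqrt n$ and*
$$N=(2+b)^{-C_\star}\,\Delta\,\min\Big\{\frac{\vartheta L}{\epsilon^2},\ \frac{\vartheta^2\sqrt{L_2}}{\epsilon^{3/2}}\Big\}.$$
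*Suppose that $\vartheta\ge(2+b)^{C_\star}$, $N\ge n$, $G\ge240\epsilon$ and $d\ge C_\star(n+T_\epsilon)^5$. Then every $S$-bit algorithm making at most $N$ calls fails to output an $\epsilon$-stationary point, with probability at least $0.9$, on some instance satisfying (3)–(5). Every component of this instance has an $L$-Lipschitz gradient and an $L_2$-Lipschitz Hessian.*

The idea of the proof is as follows. The components share a nonconvex term and differ only in a random quadratic, whose average has matrix $A$. Reaching a stationary point requires traversing a long chain of links. A link of length $\lambda$ reveals a fresh unit vector $u$, and the next link stays hidden until the algorithm has found $A^{-1}u$ to precision $O(1/\lambda)$. Such a link uses only $O(\lambda)$ of the initial gap.

Suppose the algorithm can afford $\theta^2$ calls per unit of length, where the components have norm about $\theta$. During a link of length $\lambda$, sampling reveals $A$ only to precision $\lambda^{-1/2}$. The digits between $\lambda^{-1/2}$ and $\lambda^{-1}$ must come from memory.

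We draw each length at random from $\kappa,\kappa^{1/2},\kappa^{1/4},\dots$, where $\kappa=n/\theta^2$. One memory state must then be ready for all of them. The corresponding ranges of digits are disjoint, so the state needs about
$$\frac{d^2}2\Big(\frac12+\frac14+\cdots\Big)\log_2\kappa=d^2\log_2\frac{\sqrt n}{\theta}$$
bits, which is the leading term in Theorem 3.1. The full proof is in Appendices 6.1–6.3.

We also need a bound that is independent of memory. Wu et al. (2026) proved the rate $n^{3/4}\epsilon^{-3/2}$ for the gradient norm with no bound on $L$. Appendix 6.4 derives the version needed here from our chain.

**Theorem 4.2.** *Let $N_0=\min\{\sqrt n,\ n^{3/4}/\nu\}\,T_\epsilon$. Suppose that $N_0\ge Cn$, $G\ge240\epsilon$ and $d\ge C(n+T_\epsilon)^5$. Then every algorithm making at most $cN_0$ calls, whatever its memory, fails with probability at least $0.9$ on some instance satisfying (3)–(5).*

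## 5 The Trade-off Curve

Let $Q(S)$ be the least number of calls with which $S$-bit algorithms reach (2), with probability at least $3/4$, on all instances satisfying the assumptions of Section 2.

**Theorem 5.1.** *Suppose that*
$$\nu^{8/3}\le n\le\nu^4,\qquad \sqrt{L_2}\,\Delta\,\epsilon^{-3/2}\ge Cn^{1/4},\qquad d\ge C(n+T_\epsilon)^5,\qquad 240\epsilon\le G\le d\epsilon.$$
*Define*
$$Q^*(S)=2^{-S/d^2}\,\frac{\sqrt n\,L\Delta}{\epsilon^2}+\frac{n^{3/4}\sqrt{L_2}\,\Delta}{\epsilon^{3/2}} .$$
*Then for every $S\ge CdT_\epsilon\log d$,*
$$\frac{Q^*(S)}{(\log_2 2n)^{C}}\ \le\ Q(S)\ \le\ C\,Q^*(S)\log d .$$

*Proof of Theorem 5.1.* Put $\theta_0=n^{3/4}/\nu$, so that $Q^*(S)=(\vartheta+\theta_0)T_\epsilon$. The hypotheses give
$$1\le\nu\le\theta_0\le\sqrt n,\qquad \theta_0T_\epsilon\ge Cn,\qquad \Lambda=O(\log d),\qquad dT_\epsilon\Lambda=O(d^2).$$

For the upper bound, take $q=\lceil\max\{C'\vartheta,\theta_0\}\rceil$ with $C'$ a large constant. If $q\le\sqrt n$, the algorithm of Theorem 3.1 fits in $S$ bits. Otherwise $\sqrt n=O(\vartheta+\theta_0)$, and SPIDERG suffices.

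For the lower bound, Theorem 4.2 gives $Q(S)\ge c\theta_0T_\epsilon$. This settles the case $\vartheta\le\theta_0$. If $\vartheta>\theta_0$, then $b\le\log_2n$ and $\vartheta\ge\nu$, so $N=(2+b)^{-C_\star}\vartheta T_\epsilon$. If $N\le\theta_0T_\epsilon$, Theorem 4.2 already gives $Q(S)\ge cN$. Otherwise $N\ge n$ and $\vartheta\ge(2+b)^{C_\star}$, and Theorem 4.1 gives $Q(S)\ge N$. □

**Remark 5.1.** For $n>\nu^4$, Theorem 4.2 shows under its hypotheses that SPIDERG is optimal even with unlimited memory. For $n<\nu^{8/3}$, the bounds of Theorems 3.1 and 4.1 still agree up to logarithms while $2^{-b}\sqrt n\ge\nu$. We do not determine the curve beyond that point.

## Conclusion

In high dimension and for $\nu^{8/3}\le n\le\nu^4$, the rates of SPIDERG and CASPIDERG are the two ends of one optimal curve. Up to logarithmic factors, each additional $d^2$ bits halve the number of oracle calls along it, and a projection-free method attains every point. The full curve for smaller $n$, for moderate dimension, and for a feasible set of fixed diameter remains open.

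## 6 Appendix

### 6.1 A Chain with Links of Unequal Length

Let $R\ge5$ be an absolute constant, fixed in the proof of Lemma 6.1, and put $\kappa_0=100R$. The chain is built from a symmetric matrix $A$, unit vectors $U=[u_1,\dots,u_M]$, lengths $\lambda_\ell\in[\kappa_0,\kappa]$, a scalar $\zeta\in[\frac12,2]$, and *checkpoints* $\hat x_0=0,\hat x_1,\dots,\hat x_M$. Put $\gamma=1/(100\kappa\sqrt M)$. We call these data *regular* if
$$\|A-I\|\le\tfrac12,\qquad \|U\|\le2,\qquad \|U^\top A^{-1}U-\zeta I\|\le\gamma,\qquad \Big\|\hat x_\ell-A^{-1}\sum_{s\le\ell}\lambda_su_s\Big\|\le1\ \ \text{for all }\ell.\tag{7}$$

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$a_\ell(y)=\chi(y)\Big(\lambda_\ell-\int_{-\infty}^{\lambda_\ell-y}\chi\Big).$$
Since $s-2\le\int_{-\infty}^s\chi\le\max\{s-1,0\}$, we have
$$\begin{aligned}&a_\ell(y)=0\ \ (y\le1),&&0\le a_\ell(y)\le\min\{y+2,\lambda_\ell\}\ \ (y\ge0),\\ &a_\ell(y)\ge y+1\ \ (2\le y\le\lambda_\ell-1),\qquad&&a_\ell(y)=\lambda_\ell\ \ (y\ge\lambda_\ell-1).\end{aligned}\tag{8}$$
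The first three derivatives of $a_\ell$ are bounded by absolute constants, because its second factor is at most $4$ wherever $\chi'(y)\ne0$.

Fix also a smooth $\phi$ with $-3\le\phi'\le0$ that is constant on $(-\infty,-2]$, has $\phi'=-3$ on $[-1,2]$, and vanishes on $[3,\infty)$. Then $0\le\phi\le15$.

For a vector $z$ of any dimension let $\beta(z)=\chi(\|z\|^2)$. Write $y_\ell=\langle u_\ell,x\rangle/\zeta$ and define
$$\omega_\ell=1-\beta\big((2-2\chi(y_s/R))_{s<\ell}\big),\qquad \xi_\ell=\beta\big((a_s(y_s)/R)_{s>\ell}\big),\qquad \Gamma_\ell=1-\beta\Big(\frac{x-\hat x_\ell}{20R}\Big).$$
These indicate, respectively, that all earlier links are active, that later links are active, and that $x$ is near a checkpoint. In particular, $\omega_\ell=1$ if $y_s\ge2R$ for all $s<\ell$, and $\omega_\ell=0$ if $y_s\le R$ for some $s<\ell$. The chain is
$$F(x)=\frac12x^\top Ax-\zeta\sum_{\ell=1}^M\int_0^{y_\ell}a_\ell+\zeta\sum_{\ell=1}^MP_\ell,\qquad P_\ell=\omega_\ell\,(\Gamma_{\ell-1}+\xi_\ell)\,\phi(y_\ell).\tag{9}$$
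The integral nearly cancels the curvature of the quadratic along $A^{-1}u_\ell$, and $P_\ell$ sets link $\ell$ in motion. Let $F^{[\ell]}$ be the same construction with only the first $\ell$ links. It does not involve $\hat x_\ell$.

**Lemma 6.1.** *For regular data the following hold.*

1. *(Smoothness) Each point has a neighborhood on which all but at most one $P_\ell$ vanish. The second and third derivatives of each $P_\ell$, and of $F(x)-\frac12x^\top Ax$, are bounded by an absolute constant.*
2. *(Initial point) $F(0)-\inf F\le14\sum_\ell\lambda_\ell$ and $\|\nabla F(0)\|=3$.*
3. *(Large gap) Let $\mathcal B$ be the ball of radius $\rho=20\kappa\sqrt M$ about $0$. If $x\in\mathcal B$ and $y_M<2$, then $V_{\mathcal B}(x;F)>\operatorname{diam}(\mathcal B)/80$.*
4. *(Hiding) If $\ell<M$ and $y_s<1$ for all $s>\ell$, then near $x$ the terms of (9) agree with those of $F^{[\ell]}$, apart from the extra term $\zeta P_{\ell+1}$. If also $\|x-\hat x_\ell\|>30R$, then $P_{\ell+1}$ vanishes near $x$.*

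*Proof.* **Part 1.** Let $\ell$ be the first index with $y_\ell\le4$. Near $x$, we have $\phi(y_s)=0$ for $s<\ell$ and $\omega_s=0$ for $s>\ell$. If there is no such index, every $P_s$ vanishes near $x$.

The map $x\mapsto y$ is linear with norm at most $4$. The derivatives of a coordinatewise map, viewed as multilinear maps, are bounded by the largest of its scalar derivatives. The first three derivatives of $\beta$ are bounded independently of dimension. Hence the first three derivatives of $\omega_\ell,\xi_\ell,\Gamma_\ell$ are $O(1/R)$, and part 1 follows by the product rule.

This also shows that
$$\nabla F(x)=Ax-U\alpha+e_0,\qquad \alpha_\ell=a_\ell(y_\ell)-\omega_\ell(\Gamma_{\ell-1}+\xi_\ell)\phi'(y_\ell),\tag{10}$$
with $\|e_0\|=O(1/R)$. Fix $R$ so that $\|e_0\|\le1/20$. Note that $\alpha_\ell\ge a_\ell(y_\ell)\ge0$ and $\|\alpha\|\le2\kappa\sqrt M$.

**Part 2.** By (7),
$$x^\top Ax\ge\frac{\|U^\top x\|^2}{\zeta+\gamma}\ge\zeta(1-2\gamma)\|y\|^2.$$
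Since $P_\ell\ge0$, this gives
$$F(x)\ge-\zeta\sum_\ell\int_0^{y_\ell}\big(a_\ell(s)-(1-2\gamma)s\big)\,ds.$$
The integral is nonpositive when $y_\ell\le0$. By (8), its integrand is at most $3$ on $[0,2\lambda_\ell]$ and nonpositive beyond. Thus $F\ge-12\sum_\ell\lambda_\ell$. Finally, $F(0)=\zeta\phi(0)\le30$ and $\nabla F(0)=-3u_1$.

**Part 3.** We first show that $\|\nabla F(x)\|>1/20$. Otherwise (10) gives $x=A^{-1}(U\alpha+e)$ with $\|e\|\le1/10$. By (7),
$$|y_s-\alpha_s|\le2\gamma\|\alpha\|+4\|e\|\le\tfrac12\qquad\text{for all }s.$$
Hence $y_s\ge-\frac12$, and (8) excludes $y_s\in[2,\lambda_s-1]$.

Let $\ell$ be the first index with $y_\ell<2$, so that $\alpha_\ell<5/2$. For $s<\ell$ we have $y_s>\lambda_s-1\ge2R$. Therefore $\alpha_s=\lambda_s$ for these $s$, and $\omega_\ell=1$. For $s>\ell$ we have $\omega_s=0$, so $\alpha_s=a_s(y_s)$.

If $\xi_\ell<1$, then $\|(\alpha_s)_{s>\ell}\|\le2R$. In that case
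$$\|x-\hat x_{\ell-1}\|\le1+2\big(2(2R+\tfrac52)+\tfrac1{10}\big)\le20R,$$
so $\Gamma_{\ell-1}=1$. In either case $\Gamma_{\ell-1}+\xi_\ell\ge1$. Since $\phi'(y_\ell)=-3$, we get $\alpha_\ell\ge3$, a contradiction.

Now $V_{\mathcal B}(x;F)=\langle\nabla F(x),x\rangle+\rho\|\nabla F(x)\|$. If $\|x\|\le\rho/2$, the first term is at least $-\frac\rho2\|\nabla F(x)\|$. If $\|x\|\ge\rho/2$, then (10) shows that it is at least $\|x\|(\frac12\|x\|-4\kappa\sqrt M-\frac1{20})\ge0$. Either way $V_{\mathcal B}(x;F)>\rho/40$.

**Part 4.** Near $x$ we have $a_s(y_s)=0$ and $\int_0^{y_s}a_s=0$ for $s>\ell$, and $\omega_s=0$ for $s\ge\ell+2$. Also $\xi_{\ell+1}=0$ there, so $P_{\ell+1}$ is a multiple of $\Gamma_\ell$. The latter vanishes at distance at least $20\sqrt2R$ from $\hat x_\ell$. □

### 6.2 One Memory State Cannot Serve All Precisions

Put
$$\kappa=(2+b)^{C_2}4^b,\qquad\theta=\sqrt{n/\kappa},$$
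where the absolute constant $C_2$ is chosen in Lemma 6.3 and is large enough that $\kappa\ge\kappa_0$. For $C_\star\ge C_2$, the hypotheses of Theorem 4.1 give $\theta\ge1$.

Let $J$ be the largest integer with $\kappa^{2^{1-J}}\ge\kappa_0$. For $j\in[J]$ define
$$\kappa_j=\kappa^{2^{j-J}},\qquad m_j=\lfloor\theta^2\kappa_j/4\rfloor,\qquad n_j=\lfloor\theta^2\kappa_j/2\rfloor .$$
Then $\kappa_0\le\kappa_1<\kappa_0^2$ and $\kappa_{j+1}=\kappa_j^2$ for $1\le j<J$. With $n_0=0$, we also have $\theta^2\kappa_j/3\le n_j\le n/2$ and $n_{j-1}+m_j\le n_j$.

A *GOE matrix* is a random symmetric $W$ with density $(d/4\pi)^{\bar d/2}e^{-d\|W\|_F^2/4}$. Here and below, volume refers to the Frobenius inner product. It satisfies $\Pr(\|W\|>3)\le2e^{-d/4}$ (Davidson and Szarek, 2001). Take independent GOE matrices $W_0,\dots,W_n$ and set
$$A_i=I+\tfrac1{12}(W_0+\theta W_i),\qquad A=\frac1n\sum_{i=1}^nA_i .$$

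For a fixed $\mathcal I\subseteq[n]$ of size $m$, let $\mu_{\mathcal I}=\mathbb E[A\mid(A_i)_{i\in\mathcal I}]$. Gaussian conditioning, coordinate by coordinate, shows that $A-\mu_{\mathcal I}$ is independent of $(A_i)_{i\in\mathcal I}$. It is distributed as $\frac1{12}\sqrt{v(m)}\,W$, where
$$v(m)=\theta^2\Big(\frac{(1-m/n)^2}{m+\theta^2}+\frac{n-m}{n^2}\Big),\qquad\text{so that}\qquad\frac1{4\kappa_j}\le v(n_j)\le\frac6{\kappa_j}.\tag{11}$$

Let $\mathcal E$ be the event that all of the following hold:

- $\|A-I\|\le\frac12$;
- $\|A_i\|\le2\theta$ for every $i$;
- $\|A-\mu_{\mathcal I}\|\le\kappa_j^{-1/2}$ for every $j$ and every $\mathcal I$ of size $n_j$.

A union bound gives $\Pr(\mathcal E^c)\le2(2^n+n+2)e^{-d/4}\le0.01$.

The next lemma says that few matrices agree with a fixed predictor, even on a small set of inputs. Throughout, $u$ is uniform on the unit sphere.

**Lemma 6.2.** *Let $z(\cdot)$ be a measurable map from the sphere to $\mathbb R^d$. Let $1/n\le\delta\le1$ and $d\ge Cn^2$. The set $\mathcal Y$ of symmetric matrices $Y$ satisfying*
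$$\|Y\|\le4,\qquad\Pr_u\big(\|Yu-z(u)\|\le\delta\big)\ge e^{-2n}$$
*has volume at most $(C\delta/\sqrt d)^{\bar d}$.*

*Proof.* Let $r=8n+4$, and draw independent uniform unit vectors $u^1,\dots,u^{d-r}$. Let $\rho_i$ be the distance from $u^i$ to the span of its predecessors. Call the sequence *spread* if $\rho_i^2\ge(d-i+1)/(4d)$ for every $i$.

The squared norm of the projection of $u$ onto a fixed $k$-dimensional subspace is below $k/(4d)$ with probability at most $e^{-k/4}$ (Dasgupta and Gupta, 2003, Lemma 2.2). For $k>r$, this is at most $e^{-2n}/2$.

Fix $Y\in\mathcal Y$ and expose the vectors in order. With probability at least $(e^{-2n}/2)^d\ge e^{-d^2}$, the sequence is spread and $\|Yu^i-z(u^i)\|\le\delta$ for every $i$. By Fubini's theorem, it therefore suffices to prove the volume bound, for each fixed spread sequence, for the set
$$\mathcal Y'=\{Y:\ \|Y\|\le4,\ \ \|Yu^i-z(u^i)\|\le\delta\ \text{ for all }i\}.$$

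Choose an orthonormal basis in which $u^i$ is supported on the first $i$ coordinates and has $i$-th coordinate $\rho_i$. Map the entries $(Y_{ki})_{k\ge i}$ linearly to the numbers
$$(Yu^i)_k\quad(i\le d-r,\ k\ge i),\qquad\qquad\delta\,Y_{ki}\quad(i>d-r,\ k\ge i).$$
This map is triangular. Its determinant is
$$\delta^{r(r+1)/2}\prod_i\rho_i^{\,d-i+1}\ge e^{-2d^2},$$
because $(k/4d)^{k/2}\ge e^{-d}$ for $1\le k\le d$, and $r^2\ln n\le d^2$.

The image of $\mathcal Y'$ lies in a Euclidean ball of radius $\delta\sqrt{17d}$ in $\mathbb R^{\bar d}$, which has volume at most $(C\delta/\sqrt d)^{\bar d}$. Frobenius volume and entrywise volume differ by a factor of at most $2^{\bar d/2}$. All factors $e^{O(d^2)}$ can be absorbed into $C^{\bar d}$. □

A *level-$j$ solver* is a deterministic measurable procedure that receives $u$, adaptively reads at most $m_j$ of the matrices $A_i$, and lists at most $n$ vectors. It is *accurate* for $(A_1,\dots,A_n)$ if, for more than half of all $u$, some listed vector lies within $(30R+2)/\kappa_j$ of $A^{-1}u$.

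**Lemma 6.3.** *Let $|\mathcal W|\le2^{S+d^2}$. For each $w\in\mathcal W$ and $j\in[J]$, fix a level-$j$ solver $\mathcal D_{w,j}$. The probability that $\mathcal E$ holds and some $w$ makes all of $\mathcal D_{w,1},\dots,\mathcal D_{w,J}$ accurate is at most $2^{-d^2}$.*

*Proof.* Classify each input $u$ on which a solver succeeds by the set of indices read and the position of the first correct vector in the list. There are at most $n2^n$ classes. An accurate solver therefore has a class of measure at least $1/(2n2^n)\ge e^{-2n}$.

Fix $w$ and one class $(\mathcal K_j,k_j)$ for each level. There are at most $|\mathcal W|(n2^n)^J\le2^{S+2d^2}$ choices. Choose fixed nested sets $\mathcal I_1\subset\dots\subset\mathcal I_J$ with $\mathcal K_j\subseteq\mathcal I_j$ and $|\mathcal I_j|=n_j$, and put $\mathcal I_{J+1}=[n]$. Let $\mathcal F_j$ be generated by $(A_i)_{i\in\mathcal I_j}$, and write $\mu_j=\mu_{\mathcal I_j}$. Thus $\mu_{J+1}=A$.

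Let $z_j(u)$ be the $k_j$-th vector listed by $\mathcal D_{w,j}$. Set it to zero if there is no such vector or if the solver tries to read outside $\mathcal K_j$. The map $z_j$ is determined by $\mathcal F_j$.

Put $\delta_j=(30R+10)/\kappa_j\in[1/n,1]$. Let $E_j\in\mathcal F_{j+1}$ be the event
$$\tfrac14I\preceq\mu_{j+1}\preceq2I,\qquad\Pr_u\big(\|\mu_{j+1}^{-1}u-z_j(u)\|\le\delta_j\big)\ge e^{-2n}.$$
On $\mathcal E$ we have $\|\mu_{j+1}-A\|\le1/\kappa_j$, and hence $\|\mu_{j+1}^{-1}-A^{-1}\|\le8/\kappa_j$. So if $\mathcal E$ holds and each chosen class has measure at least $e^{-2n}$, then every $E_j$ occurs.

Given $\mathcal F_j$, the increment $\mu_{j+1}-\mu_j$ is distributed as $s_jW$. By (11), with $n_{J+1}=n$,
$$s_j^2=\frac{v(n_j)-v(n_{j+1})}{144}\ge\frac1{1152\,\kappa_j}.$$
Inversion is $4$-Lipschitz in Frobenius norm on $\{Y\succeq\frac12I\}$. By Lemma 6.2, the event $E_j$ thus confines $\mu_{j+1}$ to an $\mathcal F_j$-measurable set of volume at most $(4C\delta_j/\sqrt d)^{\bar d}$. Multiplying by the maximum of the Gaussian density gives
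$$\Pr(E_j\mid\mathcal F_j)\le\big(C_1/\sqrt{\kappa_j}\big)^{\bar d},$$
where $C_1\ge2$ is absolute and does not depend on $C_2$. Since $\prod_j\sqrt{\kappa_j}=\kappa/\sqrt{\kappa_1}$,
$$\Pr\Big(\bigcap_jE_j\Big)\le\big(C_1^J\kappa_0/\kappa\big)^{\bar d}.$$

Finally, $2^{J-1}\le\log_2\kappa\le(C_2+2)(2+b)$, so $C_1^J\le C_1\big((C_2+2)(2+b)\big)^{\log_2C_1}$. Choose $C_2$ so large that $64\,C_1^J\kappa_0\le(2+b)^{C_2}$ for all $b\ge0$. The last probability is then at most $(4^{-b-3})^{d^2/2}=2^{-S-3d^2}$. A union bound over the choices completes the proof. □

### 6.3 Proof of Theorem 4.1

**The instance.** Put
$$\sigma=c\min\{L/\theta,\sqrt{L_2\epsilon}\},\qquad h=80\epsilon/\sigma,\qquad M=\Big\lfloor\frac{c'\Delta\sigma}{J\epsilon^2}\Big\rfloor,$$
with $c,c'$ small absolute constants. Then $M\le T_\epsilon$. Since $J=O(2+b)$ and $N\ge n$, taking $C_\star$ large gives $M\theta^2\ge100N$. In particular $M\ge100\kappa$.

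Draw $A_1,\dots,A_n$ as above. Independently for each $\ell\in[M]$, draw a uniform unit vector $u_\ell$ and an independent level $j_\ell$ with
$$\Pr(j_\ell=j)=\frac1{Z\kappa_j},\qquad Z=\sum_{j=1}^J\frac1{\kappa_j}\in\Big[\frac1{\kappa_1},\frac2{\kappa_1}\Big].$$
Set $\lambda_\ell=\kappa_{j_\ell}$.

Let $\zeta$ be the point nearest to $\operatorname{tr}(A^{-1})/d$ in a fixed $\gamma/2$-net of $[\frac12,2]$ with at most $4/\gamma$ points. Let $\hat x_\ell$ be the point nearest to $A^{-1}\sum_{s\le\ell}\lambda_su_s$ in a fixed $1$-net of the ball of radius $2M\kappa$ with at most $(6M\kappa)^d$ points.

Let $F_i$ be (9) with $A_i$ in place of $A$ in the quadratic term, and define $F_i^{[\ell]}$ likewise. The instance is
$$f_i(x)=\sigma h^2F_i(x/h),\qquad\mathcal C=h\mathcal B.$$

**Admissibility.** For a fixed symmetric $Y$ with $\|Y\|\le2$, each entry of $U^\top YU-\frac{\operatorname{tr}Y}dI$ has second moment at most $8/d$. Apply Markov's inequality with $Y=I$ and $Y=A^{-1}$, using $d\ge C_\star\kappa^2M^3$. Given $\mathcal E$, the data are regular with probability at least $0.99$.

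Also $\mathbb E\lambda_\ell=J/Z\le J\kappa_0^2$, so $\sum_\ell\lambda_\ell\le100MJ\kappa_0^2$ with probability at least $0.99$.

On these events, Lemma 6.1 shows that each $f_i$ has gradient Lipschitz constant at most $\sigma(2\theta+C)\le L$ and Hessian Lipschitz constant at most $C\sigma/h\le L_2$. The initial gap is at most $C\sigma h^2MJ\le\Delta$, and $\|\nabla f_i(0)\|=240\epsilon$. By part 3 of the lemma, no point with $y_M<2$ is $\epsilon$-stationary. From now on we work in unscaled coordinates.

**A staged run.** Treat the output as a final query point. We define an auxiliary run that starts in stage $1$. In stage $\ell<M$, the pending query $(i,x)$ is handled as follows.

- If $\|x-\hat x_\ell\|\le30R$, move to stage $\ell+1$ and reconsider the same query.
- Otherwise answer it using $F_i^{[\ell]}$.

The run stops if it reaches stage $M$.

Everything that happens before stage $s$ is independent of $u_s$. For fixed $x\in\mathcal B$ we have $\Pr(\langle u_s,x\rangle\ge\frac12)\le e^{-d/(8\rho^2)}$. So, except with probability $(N+1)Me^{-d/(8\rho^2)}\le0.01$, every query answered in a stage $\ell$ has $y_s<1$ for all $s>\ell$.

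In that case, part 4 of Lemma 6.1 shows that the staged run coincides with the real one until it stops. If it never reaches stage $M$, the real output has $y_M<1$ and the algorithm fails. It remains to show that reaching stage $M$ is unlikely.

**The cost of one stage.** Let $N_\ell$ be the number of calls answered in stage $\ell$. Set $N_\ell=\infty$ if that stage is never completed.

Condition on the seed and on $(u_s,j_s)_{s<\ell}$. These are independent of the $A_i$. Let $w$ consist of the algorithm's state and call counter on entering stage $\ell$, together with $\zeta$ and $\hat x_1,\dots,\hat x_{\ell-1}$. It takes at most
$$2^S(N+1)(4/\gamma)(6M\kappa)^{dM}\le2^{S+d^2}$$
values. Including the old checkpoints in $w$ accounts for whatever the algorithm could learn by revisiting earlier links.

For every possible $w$ and every $j$, define a level-$j$ solver as follows. On input $u$, it sets $u_\ell=u$ and $\lambda_\ell=\kappa_j$. It then simulates the algorithm from $w$ for $m_j$ calls, or until termination, answering with $F_i^{[\ell]}$. Each answer requires reading only one matrix $A_i$. For each of the at most $m_j+1$ query points $x$, it lists $(x-\hat x_{\ell-1})/\kappa_j$.

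On $\mathcal E$ we have $\|\hat x_\ell-\hat x_{\ell-1}-\lambda_\ell A^{-1}u_\ell\|\le2$. So if $j_\ell=j$ and $N_\ell\le m_j$, the solver for the realized $w$ lists a vector within $(30R+2)/\kappa_j$ of $A^{-1}u_\ell$.

Apply Lemma 6.3 for each $\ell$. On $\mathcal E$, outside an event of probability at most $M2^{-d^2}\le0.01$, every stage $\ell<M$ that is entered has a level $j^*$ with
$$\Pr(N_\ell>m_{j^*}\mid\mathcal H_\ell,\ j_\ell=j^*)\ge\tfrac12.\tag{12}$$
Here $\mathcal H_\ell$ is generated by the seed, all the $A_i$, and $(u_s,j_s)_{s<\ell}$. We take $j^*$ to be the least such level, so it is $\mathcal H_\ell$-measurable.

**Adding the stages.** If stage $\ell$ is not entered, or has no level satisfying (12), put $X_\ell=n$. Otherwise put
$$X_\ell=(m_{j^*}+1)\,\mathbf 1\{j_\ell=j^*,\ N_\ell>m_{j^*}\}.$$
Then $X_\ell\in[0,n]$ is $\mathcal H_{\ell+1}$-measurable. In the second case,
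$$\mathbb E[X_\ell\mid\mathcal H_\ell]\ge\frac{\theta^2\kappa_{j^*}}4\cdot\frac1{2Z\kappa_{j^*}}\ge\frac{\theta^2\kappa_1}{16}\ge\theta^2.$$
The bound $\theta^2$ also holds in the first case, since $n\ge\theta^2$.

Using $e^{-s}\le1-s/2$ on $[0,1]$ and conditioning successively, we obtain $\mathbb E\exp(-\sum_{\ell<M}X_\ell/n)\le e^{-(M-1)/(2\kappa)}$. Therefore
$$\Pr\Big(\sum_{\ell<M}X_\ell\le\frac{(M-1)\theta^2}4\Big)\le e^{-(M-1)/(4\kappa)}\le0.01.$$

Outside the exceptional events, $N_\ell\ge X_\ell$ for all $\ell<M$. Hence $\sum_{\ell<M}N_\ell>(M-1)\theta^2/4\ge N$, and stage $M$ is not reached.

The six exceptional events have total probability at most $0.06$. So with probability at least $0.94$, the instance is admissible and the algorithm fails. By averaging, the algorithm fails with probability at least $0.9$ on some fixed admissible instance. □

### 6.4 Proof of Theorem 4.2

Use (9) with $A=I$, $\zeta=1$, $\lambda_\ell=\kappa=\kappa_0$, independent uniform $u_\ell$, and $\hat x_\ell=\kappa_0\sum_{s\le\ell}u_s$. Give each link an independent uniform owner $o_\ell\in[n]$, and set
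$$F_i(x)=\frac12\|x\|^2-\sum_\ell\int_0^{y_\ell}a_\ell+n\sum_{\ell:\,o_\ell=i}P_\ell .$$
These components average to $F$. For regular data, part 1 of Lemma 6.1 gives $\mathbb E_i\|\nabla^kF_i(x)\|^2\le Cn$ for $k=2,3$ and every $x$. Integrating along segments shows that both mean-square Lipschitz constants are $O(\sqrt n)$.

Scale as in Appendix 6.3, now with
$$\sigma=c\min\{L/\sqrt n,\ n^{-1/4}\sqrt{L_2\epsilon}\},\qquad h=80\epsilon/\sigma,\qquad M=\lfloor c'\Delta\sigma/\epsilon^2\rfloor .$$
The data are regular with probability at least $0.99$, and then (3)–(5) hold. Moreover $nM=\Theta(N_0)$, and $M$ exceeds a large constant.

Define a staged run that starts in stage $0$. In stage $\ell$, it advances if the pending index is $o_{\ell+1}$, and otherwise answers using only the first $\ell$ links. As before, with probability at least $0.99$, every point handled in a stage $\ell$ has $y_s<1$ for all $s>\ell$. By part 4 of Lemma 6.1, the staged run then agrees with the real one, and the algorithm fails unless stage $M$ is reached.

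The answers in stage $\ell$ do not depend on $o_{\ell+1}$. Given the past, that stage is therefore not completed before $\lfloor n/2\rfloor$ calls have been answered, with probability at least $1/2$. By Azuma's inequality, at least $M/4$ stages have this property, with probability at least $0.99$. On this event, reaching stage $M$ takes at least $nM/12=\Omega(N_0)$ calls. Averaging over the instance completes the proof. □
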